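# WHICH GLOBAL INFORMATION SUFFICES TO LOCALIZE AN OPTIMUM WITHIN A TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baritompa and Stephens showed that algorithms without global information cannot be relied on to converge only to global optimizers. They raised the problem of characterizing the global information which is sufficient. We solve it for localization within a positive tolerance $\epsilon$: the samples must accumulate at a global optimizer, and only at $\epsilon$-optimal points. Global information is modelled by an arbitrary class of continuous functions on a compact set, and local information is read to any requested finite precision. We define an index $N\in\{1,2,\dots,\infty\}$ of the class, which counts nested hidden wells. For all but countably many $\epsilon>0$, the best worst-case probability of success is exactly $1/N$. With exact local information of any kind, it is still $0$ or the reciprocal of an integer, again with countably many exceptions. For Lipschitz functions on a cube, with unknown constant and at most $k$ local minimizers, it is $1/k$, even at $\epsilon=0$. In general the tolerance is needed: with finite precision, one class has best probability $2/3$ at $\epsilon=0$.

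**Key Words.** Global optimization, global information, convergence, stochastic algorithms, deterministic algorithms

## 1 Introduction

Convergence guarantees in global optimization are usually obtained in one of two ways. Methods such as those of Piyavskii and Shubert [1, 2] are told something about the whole function, and use it to abandon parts of the domain. Methods such as DIRECT [3] are told nothing, and abandon nothing.

Without global information, dense sampling is necessary for finding the optimal value [4, 5, 6]. Baritompa and Stephens [5] also considered *localization*, in which all limit points of the samples are global optimizers. They proved that on a "sufficiently rich" class, where a well can be dug anywhere, every stochastic algorithm has arbitrarily small probability of localizing some functions. They listed many kinds of global information, including the number of local optima, the depth, the measure of the basin of attraction and the optimal value, and left open which kinds are sufficient.

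Characterizations are known for algorithms which stop. Hanneke and Wang [7] determine the classes on which a nearly optimal point can be found with a bounded number of noisy evaluations. Lakshmanan [8] studies when a halting algorithm can approximate a minimizer. Localization is a different problem. No bound on the number of evaluations is imposed, but exploration must eventually cease. In particular, independent runs cannot simply be interleaved to improve the chance of success, since one bad run spoils the combined sequence.

In this paper we treat an arbitrary class $\mathcal F$ of continuous functions. We require a true global minimizer to be a limit point, and allow the other limit points a tolerance $\epsilon$ in value. Let $p_\epsilon(\mathcal F)$ be the supremum of the success probabilities which can be guaranteed on $\mathcal F$, when evaluations have arbitrarily high finite precision and computation is unrestricted. Our main result, Theorem 3.4, is that
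$$p_\epsilon(\mathcal F)=1/N_\epsilon(\mathcal F)\qquad\text{for all but countably many }\epsilon>0 .$$
Here $N_\epsilon(\mathcal F)\in\{1,2,\dots,\infty\}$ is defined from the functions alone. Index $1$ at every positive tolerance characterizes sufficient information. Sufficiently rich classes have index $\infty$, and every value in between occurs. We also characterize the classes which deterministic algorithms can handle, and show that the restriction to the values $0$ and $1/n$ persists, outside countably many tolerances, for the exact local information of [5].

Our upper bound on $p_\epsilon$ develops the nested wells of [5, Theorem 3.4]. As in [7], a sampling measure is extracted from the algorithm. The lower bound shows that nested wells, suitably defined, are the only obstruction.

The values $1/n$ recall Pitt's theorem [9] in inductive inference, where a learner succeeding with probability above $1/(n+1)$ can be replaced by a team of $n$ learners. We borrow the idea of a team, and Gold's enumeration of hypotheses [10]. Countable covers play a similar part in the criteria of Dembo and Peres [11] for hypothesis testing. In those settings all the data are free. Here every observation is part of the sequence being judged, so the members of a team cannot keep track of one another. Lemma 3.1 overcomes this difficulty.

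## 2 Definitions and Notation

Let $D\subseteq\mathbb R^d$ be non-empty, compact and without isolated points. Global information is the knowledge that the objective lies in a given non-empty class $\mathcal F\subseteq C(D)$. Nothing else is assumed about $\mathcal F$. Write $f^*=\min f$, let $X_f^*$ be the set of global minimizers, and let $X^*_{f,\epsilon}=\{x: f(x)\le f^*+\epsilon\}$.

**Definition 2.1** *Local information* assigns to each $f\in\mathcal F$ a Borel map $I_f$ from $D$ to a separable metric space $Y$, such that $I_f(x)=I_g(x)$ whenever $f=g$ near $x$. It includes the function value: $f(x)=v(I_f(x))$ for a fixed $1$-Lipschitz map $v:Y\to\mathbb R$.

Examples are the value alone, the value and gradient, and the sequence of all derivatives.

**Definition 2.2** An *oracle* for $f$ is a Borel map $O:D\times\mathbb N\to Y$ with $\operatorname{dist}(O(x,\nu),I_f(x))<2^{-\nu}$. An *algorithm* makes queries $(x_t,\nu_t)$, $t=1,2,\dots$, each a measurable function of a random seed and the earlier answers. It is *deterministic* if it ignores the seed.

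The oracle is fixed before the run, like a program with rounding errors. We write $X_f=(x_t)$ for the sample sequence and $X_f'$ for its set of subsequential limits.

**Definition 2.3** For $\epsilon\ge0$, the sequence *$\epsilon$-localizes* $f$ if $X_f'\cap X_f^*\ne\emptyset$ and $X_f'\subseteq X^*_{f,\epsilon}$.

Equivalently, $\liminf f(x_t)=f^*$ and $\limsup f(x_t)\le f^*+\epsilon$. For $\epsilon=0$ this is localization in the sense $X_f'\subseteq X_f^*$ of [5]. Put
$$p_\epsilon(\mathcal F)=\sup_{\text{algorithms}}\ \inf_{f\in\mathcal F,\ O}\ P(X_f\ \epsilon\text{-localizes }f).$$
We call $\mathcal F$ *sufficient* if $p_\epsilon(\mathcal F)=1$ for every $\epsilon>0$.

Let $q_\epsilon(\mathcal F)$ be the same quantity when the answers are exactly $I_f(x)$. Here $Y$ needs no metric. We ask only that $I_f(x)$ determine $f(x)$ and that the sample points be random variables. Taking $I_f(x)$ to be the germ of $f$ at $x$ covers all the algorithms of [5].

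We now define the index. Fix $\epsilon>0$ and a Borel probability measure $\mu$ on $D$. For Borel $A\subseteq D$ let
$$\rho_A(f,g)=\int_A\min\{1,\operatorname{dist}(I_f(x),I_g(x))\}\,d\mu(x),\qquad \rho=\rho_D .$$
The class $\mathcal F$ is separable both under $\rho$ and under the uniform norm. Diameters and closures refer to the uniform norm unless stated otherwise.

A *cell* is any non-empty $C\subseteq\mathcal F$. Write $\rho_A(g,C)=\inf_{f\in C}\rho_A(g,f)$, and let
$$A(C)=\bigcap_{f\in C}X^*_{f,\epsilon}$$
be the closed set of points which are $\epsilon$-optimal throughout $C$. If $f$ is uniformly within $\gamma$ of every member of $C$, then
$$\{x:f(x)\le f^*+\epsilon-2\gamma\}\subseteq A(C).\tag{1}$$

**Definition 2.4** For a cell $C$ and $\delta>0$, the set $\operatorname{Imp}(C,\delta)$ of *impostors* consists of the $g\in\mathcal F$ with
$$\rho(g,C)<\delta,\qquad \rho_{A(C)}(g,C)=0,\qquad X_g^*\cap A(C)=\emptyset .$$

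The basic example has $C=\{f\}$, with $g$ obtained by digging a narrow well, deeper than $f^*$, away from $X^*_{f,\epsilon}$.

**Definition 2.5** The empty class has *index* $0$. A class $\mathcal G\subseteq\mathcal F$ has index at most $n+1$ if it is a countable union of cells $C$, each having some $\delta>0$ for which $\mathcal G\cap\operatorname{Imp}(C,\delta)$ has index at most $n$. The least such bound is $N_{\epsilon,\mu}(\mathcal G)$, which is $\infty$ if there is none. Finally, $N_\epsilon(\mathcal F)=\min_\mu N_{\epsilon,\mu}(\mathcal F)$.

Shrinking $C$, shrinking $\delta$ or increasing $\epsilon$ shrinks $\operatorname{Imp}(C,\delta)$. By induction, the index cannot increase on passing to a subclass or to a larger $\epsilon$.

## 3 Main Results

We first build algorithms from a bound on the index, and then prove the converse.

### 3.1 Deterministic Case

We start with a lemma which coordinates $n$ algorithms that cannot observe one another.

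A *procedure* is a sampling rule divided into steps. Each step is a finite non-empty batch of queries, depending only on the seed and the answers to the procedure's own earlier queries. Once the seed and oracle are fixed, a procedure behaves in the same way however it is interleaved with others.

A *scheme of size $n$* consists of:

- a countable set of *posts*;
- for each post $h$, an integer $T(h)\ge0$ and a procedure, its *watch*, which may raise an *alarm*;
- a procedure, the *survey*, which from time to time *admits* posts;
- a family of *legal* sets of posts, containing $\emptyset$ and closed under subsets, each with at most $n$ elements.

Fix $f$, an oracle and the seed. Consider a post which is eventually admitted and never raises an alarm. It is *deceived* if the values sampled by its watch have lower limit greater than $f^*$. It is *$\epsilon$-good* if this lower limit is $f^*$ and all values sampled after step $T(h)$ are at most $f^*+\epsilon$.

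**Lemma 3.1** *For any scheme of size $n$ and $0\le\epsilon<\epsilon'$, there are algorithms $B_1,\dots,B_n$, using only the seed of the scheme, with the following property. Suppose that, for a given $f$, oracle and seed,*

$(*)$ *every legal set of deceived posts remains legal when some $\epsilon$-good post is added.*

*Then at least one $B_i$ $\epsilon'$-localizes $f$.*

**Proof:** Let $\eta=(\epsilon'-\epsilon)/7$. With every sample we also take a reading of the function value with error below $\eta$. Enumerate the posts and fix a dense sequence in $D$. We describe a central schedule for $n$ agents, and then the algorithms.

At stage $t$ the schedule samples the $t$-th point of the dense sequence. It also brings the survey and the first $t$ watches up to step $t$. Let $a_t$ be the least reading on the dense sequence so far, rounded down to a multiple of $\eta$. This is non-increasing, and is eventually equal to some $a_\infty\in(f^*-2\eta,f^*+\eta]$.

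A post $h$ has *failed at level $a$* once its watch has raised an alarm, or has given a reading outside $[a-2\eta,\ a+\epsilon+3\eta]$ after step $T(h)$. An $\epsilon$-good post never fails at level $a_\infty$.

Each agent is either free or has an *assignment*, consisting of a post, a level and a finite *duty set* of posts. All are free initially. After the sampling of stage $t$, the schedule does two things.

1. It ends each assignment for which a post in the duty set has failed at the level of that assignment. Let $L$ be the set of posts of the remaining assignments.
2. Among the first $t$ posts, it finds the first admitted $h\notin L$ which has not failed at level $a_t$ and makes $L\cup\{h\}$ legal. If there is one, it is assigned at level $a_t$ to the first free agent. Its duty set is $\{h\}$ together with the duty sets of all remaining assignments of level $a_t$.

The set of assigned posts is always legal, so a free agent exists when needed.

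Algorithm $B_i$ follows agent $i$. While the agent is free, $B_i$ does all the sampling of the schedule. While the agent is assigned, $B_i$ advances only the watches in its duty set, one step per stage. This is enough to detect the end of the assignment. At that point $B_i$ makes up the finitely many omitted queries and so recovers the state of the schedule.

Call an assignment *permanent* if it never ends. Suppose agent $i$ has a permanent assignment, of level $a$, whose post is not deceived. The values of that watch have lower limit $f^*$, and its readings are eventually at least $a-2\eta$. Hence $a\le f^*+3\eta$. All but finitely many values sampled by $B_i$ are at most $a+\epsilon+4\eta\le f^*+\epsilon'$, so $B_i$ succeeds.

It remains to rule out that the set $L_0$ of permanently assigned posts consists of deceived posts. In that case $(*)$ gives an $\epsilon$-good post $h^*\notin L_0$ with $L_0\cup\{h^*\}$ legal. Consider stages so late that $a_t=a_\infty$, that $h^*$ is admitted and among the first $t$ posts, that all permanent assignments have begun, and that all temporary assignments of other levels have ended.

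The temporary assignments then in force all have level $a_\infty$. Each of their duty sets contains that of the oldest, so when the oldest ends they all end. Thus $L=L_0$ after rule 1 at infinitely many stages.

At each such stage $h^*$ is eligible, so some post $h$ no later than $h^*$ in the enumeration is assigned. The rest of its duty set comes from permanent assignments, and never fails at level $a_\infty$. The new assignment is temporary, so $h$ itself fails at that level and is never chosen again. Only finitely many posts come no later than $h^*$, a contradiction. □

Call $\mu$ *discrete* if it is concentrated on a countable set.

**Theorem 3.1** *Let $0<\epsilon<\epsilon'$, and suppose $N_{\epsilon,\mu}(\mathcal F)\le n<\infty$ for a discrete $\mu$. Then there are $n$ deterministic algorithms such that, for every $f\in\mathcal F$ and every oracle, at least one of them $\epsilon'$-localizes $f$.*

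**Proof:** We build a scheme whose posts are pairs $h=(C,\delta)$, with $T(h)=0$. For a finite set $J$ of pairs let $\mathcal F_J=\mathcal F\cap\bigcap_{h\in J}\operatorname{Imp}(h)$. Call a finite set $L$ legal if
$$N_{\epsilon,\mu}(\mathcal F_J)\le n-|J|\quad\text{for every }J\subseteq L .$$
The empty set is legal, subsets of legal sets are legal, and legal sets have at most $n$ elements.

*Choice of posts.* Let $L$ be legal and $\mathcal F_L\ne\emptyset$. For each $J\subseteq L$, Definition 2.5 gives countably many pairs $(C_J,\delta_J)$ whose cells cover $\mathcal F_J$, such that $\mathcal F_J\cap\operatorname{Imp}(C_J,\delta_J)$ has index at most $n-|J|-1$. Choose one such pair for each $J$, intersect their cells, and take the least $\delta_J$. Split each non-empty intersection into countably many cells of diameter at most $\epsilon/2$.

All these choices together give countably many pairs $h$ whose cells cover $\mathcal F_L$. Since $\operatorname{Imp}(h)\subseteq\operatorname{Imp}(C_J,\delta_J)$, each $L\cup\{h\}$ is legal. Apply this construction to $\emptyset$, then to all legal sets of the pairs obtained so far, and so on. The posts are the countably many pairs which arise.

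*Estimates.* Let $\varphi_1,\varphi_2,\dots$ be $\rho$-dense in $\mathcal F$, and let $\mu$ have masses $\mu_s$ at points $\xi_s$. Let $A$ be either $D$ or the set $A(C)$ of a post. The number
$$e_t(A,j)=\sum_{s\le t,\ \xi_s\in A}\mu_s\min\{1,\operatorname{dist}(O(\xi_s,t),I_{\varphi_j}(\xi_s))\}$$
needs samples only in $A$. It satisfies
$$|e_t(A,j)-\rho_A(f,\varphi_j)|\le b_t(A,j),\qquad \lim_{t\to\infty}b_t(A,j)=0,\tag{2}$$
with the known bound $b_t=2^{-t}+\sum_{s>t}\mu_s$. By the triangle inequality,
$$|\rho_A(f,C)-\rho_A(\varphi_j,C)|\le e_t(A,j)+b_t(A,j).$$
The right side is arbitrarily small for suitable $j\le t$. So sampling in $A$ gives valid upper and lower bounds which converge to $\rho_A(f,C)$.

*Survey and watches.* The survey computes these bounds for $A=D$, and admits $(C,\delta)$ once they show $\rho(f,C)<\delta$. The watch of $(C,\delta)$ computes them for $A=A(C)$, and raises an alarm once they show $\rho_{A(C)}(f,C)>0$. At step $t$ it also samples the first $t$ terms of a sequence dense in $A(C)$, which is non-empty by (1). The lower limit of its values is therefore $\min_{A(C)}f$.

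It follows that $h$ is deceived exactly when $f\in\operatorname{Imp}(h)$. If $f\in C$, then $X_f^*\subseteq A(C)\subseteq X^*_{f,\epsilon}$ by (1), and $(C,\delta)$ is $\epsilon$-good. Now let $L$ be a legal set of deceived posts. Then $f\in\mathcal F_L$, so $f$ lies in the cell of a post which legally extends $L$. Thus $(*)$ holds and Lemma 3.1 applies. □

### 3.2 Stochastic Case

Random sampling removes the restriction on $\mu$.

**Theorem 3.2** *If $0<\epsilon<\epsilon'$ and $N_\epsilon(\mathcal F)\le n<\infty$, then $p_{\epsilon'}(\mathcal F)\ge1/n$.*

**Proof:** Choose $\mu$ with $N_{\epsilon,\mu}(\mathcal F)\le n$, and let $\beta\in(0,1)$. The previous proof used discreteness only to obtain (2). Let the seed be independent points $\xi_1,\xi_2,\dots$ with law $\mu$, and put
$$e_t(A,j)=\frac1t\sum_{s\le t,\ \xi_s\in A}\min\{1,\operatorname{dist}(O(\xi_s,s),I_{\varphi_j}(\xi_s))\}.$$
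This is within $1/t$ of an average of $t$ independent variables in $[0,1]$ with mean $\rho_A(f,\varphi_j)$. Enumerate the pairs $(A,j)$, and for the $i$-th pair let
$$b_t=\frac1t+\sqrt{\frac{\ln(2^{i+2}t^2/\beta)}{2t}}.$$
By Hoeffding's inequality [12], the bound in (2) fails for this pair and this $t$ with probability at most $\beta2^{-i-1}t^{-2}$. These probabilities sum to less than $\beta$.

So with probability at least $1-\beta$, one of $B_1,\dots,B_n$ succeeds. Running one of them, chosen uniformly and independently of the seed, succeeds with probability at least $(1-\beta)/n$. □

For the converse we need oracles under which nearby functions give the same run with high probability. We use the standard device of rounding with a random radius. Let $y_1,y_2,\dots$ be dense in $Y$, and let $R$ be uniform on $(0,1)$ and independent of the seed. Define $O_f(x,\nu)$ to be the first $y_j$ with $\operatorname{dist}(y_j,I_f(x))<R2^{-\nu}$. For each value of $R$ this is an oracle, so any guaranteed probability of success remains valid. We run all functions with the same seed and the same $R$.

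Fix an algorithm. For each finite list $\sigma$ of the $y_j$, the query $(x_\sigma,\nu_\sigma)$ following the answers $\sigma$ depends only on the seed. Let $\mu$ be a mixture, with positive weights, of the laws of the countably many $x_\sigma$.

**Lemma 3.2** *Suppose $\rho_A(f_i,g)\to0$ for this $\mu$. Fix $t$, and let $(x,\nu)$ be the $t$-th query of the run on $g$. Then*
$$P\big(x\in A\text{ and }O_{f_i}(x,\nu)\ne O_g(x,\nu)\big)\to0 .$$

**Proof:** Every subsequence has a further subsequence along which $I_{f_i}\to I_g$ $\mu$-almost everywhere on $A$. It suffices to work along the latter. Almost surely, for every $\sigma$, we have $I_{f_i}(x_\sigma)\to I_g(x_\sigma)$ if $x_\sigma\in A$.

Also, almost surely, $R2^{-\nu_\sigma}$ differs from all the numbers $\operatorname{dist}(y_j,I_g(x_\sigma))$. The rounding is then constant near $I_g(x_\sigma)$. Since $(x,\nu)$ is one of the $(x_\sigma,\nu_\sigma)$, the event almost surely occurs for only finitely many $i$. □

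In particular, for given $f$, $T$ and $\eta>0$ there is a rational $\delta>0$ such that
$$\rho(f,g)<2\delta\ \Longrightarrow\ P(\text{the first }T\text{ answers on }f\text{ and }g\text{ agree})\ge1-\eta.\tag{3}$$

**Theorem 3.3** *Let $0\le\epsilon<\epsilon'$. Suppose an algorithm $\epsilon$-localizes with probability at least $p>0$ for every $f\in\mathcal F$ and every oracle. Then $N_{\epsilon',\mu}(\mathcal F)\le1/p$ for some $\mu$. If the seed takes finitely many values, $\mu$ can be taken discrete.*

**Proof:** Use the measure and oracles above. The measure is discrete when the seed takes finitely many values. Form $A(C)$ and impostors with tolerance $\epsilon'$.

Call a set $Z$ of sequences in $D$ *refutable* if it is the intersection of decreasing Borel sets $Z_T$, where membership of $Z_T$ depends only on the first $T$ terms. The empty set is refutable, and so is the union of two refutable sets.

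*Claim.* Let $\mathcal G\subseteq\mathcal F$, let $Z$ be refutable, and let $u$ be real. Suppose that for every $g\in\mathcal G$, no sequence in $Z$ $\epsilon$-localizes $g$, and $P(X_g\in Z)\ge u$. If $u+(m+1)p>1$, then $N_{\epsilon',\mu}(\mathcal G)\le m$.

The theorem is the case $\mathcal G=\mathcal F$, $Z=\emptyset$, $u=0$, $m=\lfloor1/p\rfloor$. We prove the claim by induction on $m$. If $m=0$, any member of $\mathcal G$ would give disjoint events of total probability above $1$, so $\mathcal G$ is empty.

Let $m\ge1$. Choose $\eta>0$ with $u+(m+1)p-2\eta>1$, and put $\gamma=(\epsilon'-\epsilon)/3$. A successful run on $f\in\mathcal G$ lies outside $Z$, and its values are eventually at most $f^*+\epsilon+\gamma$. So there is $T=T(f)$ with
$$P\big(X_f\notin Z_T,\text{ and }f(x_t)\le f^*+\epsilon+\gamma\text{ for all }t>T\big)\ge p-\eta .$$
Choose $\delta=\delta(f)$ as in (3). By separability, $\mathcal G$ is a countable union of cells on which $T$ and $\delta$ are constant, with diameter at most $\gamma$ and $\rho$-diameter at most $\delta$.

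Fix such a cell $C$. Let $E$ be the set of sequences outside $Z_T$ with $x_t\in A(C)$ for all $t>T$. It is refutable and disjoint from $Z$. By (1), $P(X_f\in E)\ge p-\eta$ for every $f\in C$.

Let $g\in\mathcal G\cap\operatorname{Imp}(C,\delta)$. Then $\rho(f,g)<2\delta$ for all $f\in C$, and there are $f_i\in C$ with $\rho_{A(C)}(f_i,g)\to0$. For $S>T$, let $E_S$ impose the conditions of $E$ only up to time $S$.

Suppose $X_{f_i}\in E$ but $X_g\notin E_S$. The two runs then receive their first different answers at some time $t\le S$, in response to the same query. By (3), the case $t\le T$ has probability at most $\eta$. If $t>T$, the query lies in $A(C)$, and by Lemma 3.2 the probability of this case tends to $0$ as $i\to\infty$. Hence $P(X_g\in E_S)\ge p-2\eta$. Letting $S\to\infty$ gives
$$P(X_g\in Z\cup E)\ge u+p-2\eta .$$

No sequence in $E$ $\epsilon$-localizes $g$, because the closed set $A(C)$ misses $X_g^*$. The induction hypothesis, applied with $Z\cup E$, shows that $\mathcal G\cap\operatorname{Imp}(C,\delta)$ has index at most $m-1$. This holds for each cell, which proves the claim. □

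We can now give the characterization.

**Theorem 3.4** *For every non-empty $\mathcal F\subseteq C(D)$ and all local information as in Definition 2.1, the following hold.*

*(a) For all but countably many $\epsilon>0$, $\ p_\epsilon(\mathcal F)=1/N_\epsilon(\mathcal F)$, where $1/\infty=0$.*

*(b) $\mathcal F$ is sufficient if and only if $N_\epsilon(\mathcal F)=1$ for every $\epsilon>0$. Otherwise $p_\epsilon(\mathcal F)\le1/2$ for all small $\epsilon\ge0$.*

*(c) Deterministic $\epsilon$-localization on $\mathcal F$ is possible for every $\epsilon>0$ if and only if, for every $\epsilon>0$, some discrete $\mu$ has $N_{\epsilon,\mu}(\mathcal F)=1$.*

**Proof:** Theorems 3.2 and 3.3 give
$$1/N_{\epsilon_1}(\mathcal F)\le p_\epsilon(\mathcal F)\le1/N_{\epsilon_2}(\mathcal F)\qquad(0<\epsilon_1<\epsilon<\epsilon_2),\tag{4}$$
and the right inequality also holds for $\epsilon=0$. This proves (b). It proves (a) at every continuity point of the monotone function $\epsilon\mapsto1/N_\epsilon(\mathcal F)$. Part (c) follows from Theorems 3.1 and 3.3. □

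### 3.3 Exact Information

A single exact real number can encode the location of the minimizer, so we do not claim that the index determines $q_\epsilon$. The possible probabilities are nevertheless restricted in the same way.

**Theorem 3.5** *For any class and any exact local information, $q_\epsilon>1/(n+1)$ implies $q_{\epsilon'}\ge1/n$ for all $\epsilon'>\epsilon$. Hence $q_\epsilon\in\{1,\frac12,\frac13,\dots\}\cup\{0\}$ for all but countably many $\epsilon\ge0$.*

**Proof:** Take $m$ independent copies of an algorithm whose probability of success is always at least $p>1/(n+1)$. Let $s=\lfloor m/(n+1)\rfloor+1$. By Chebyshev's inequality, the probability that at least $s$ copies succeed tends to $1$ as $m\to\infty$, uniformly in $f$.

The posts are pairs $h=(J,T)$, where $J$ is a set of $s$ copies and $T(h)=T$. The watch of $h$ advances each copy in $J$ once per step. All posts are admitted at once, and there are no alarms. A set of posts is legal if their sets $J$ are pairwise disjoint. Since $(n+1)s>m$, the scheme has size $n$.

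Suppose $J^*$ is a set of $s$ successful copies. A deceived post contains no successful copy, so its set is disjoint from $J^*$. For $\epsilon''=(\epsilon+\epsilon')/2$ and large $T$, the post $(J^*,T)$ is $\epsilon''$-good. So $(*)$ holds with $\epsilon''$. Choosing uniformly among the algorithms of Lemma 3.1, and letting $m\to\infty$, gives $q_{\epsilon'}\ge1/n$.

Consequently, for each $n$, at most one $\epsilon$ has $q_\epsilon$ strictly between $1/(n+1)$ and $1/n$. □

## 4 Examples

We now evaluate several kinds of global information listed in [5]. In this section $D=[0,1]^d$. Most lower bounds on the index come from one lemma.

**Lemma 4.1** *Let $f_0\in\mathcal F$, and let $z_1,\dots,z_m$ be distinct points outside $X^*_{f_0,\epsilon}$ which are not atoms of $\mu$. Suppose that for all small $r_1,\dots,r_m>0$ there are $f_1,\dots,f_m\in\mathcal F$, with $f_j$ depending only on $r_1,\dots,r_j$, such that $f_j^*<f_{j-1}^*$ and $f_j=f_{j-1}$ outside the ball of radius $r_j$ about $z_j$. Then $N_{\epsilon,\mu}(\mathcal F)\ge m+1$.*

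**Proof:** Use only radii for which the closed balls are disjoint and miss $X^*_{f_0,\epsilon}$. Given $r_1,\dots,r_j$ and $s>0$, let $\mathcal G(j,s)$ consist of $f_j$ and all the later functions obtained with radii below $s$. We show by downward induction that every such class has index at least $m-j+1$. This is clear for $j=m$.

Let $j<m$, let $C$ be a cell containing $f_j$, and let $\delta>0$. Choose $s'\le s$ so that the closed balls of radius $s'$ about $z_{j+1},\dots,z_m$ have total measure below $\delta$. Fix $r_{j+1}<s'$. These balls miss $X^*_{f_j,\epsilon}$, so
$$\mathcal G(j+1,s')\subseteq\mathcal G(j,s)\cap\operatorname{Imp}(\{f_j\},\delta)\subseteq\mathcal G(j,s)\cap\operatorname{Imp}(C,\delta).$$
The class on the left has index at least $m-j$. Every cover of $\mathcal G(j,s)$ has a cell containing $f_j$, so its index exceeds $m-j$. □

A *conical well* at $z$ replaces $f$ by $\min\{f,\ c+M\|x-z\|\}$, with $c<f^*$. For large $M$ it changes $f$ only in a prescribed ball about $z$. It creates no local minimizer other than $z$.

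For the number of local optima we obtain the answer at every tolerance, including zero.

**Theorem 4.1** *Let $\mathcal F$ be the class of all Lipschitz functions on $[0,1]^d$ with at most $k$ local minimizers. Then $p_\epsilon(\mathcal F)=q_\epsilon(\mathcal F)=1/k$ for every $\epsilon\ge0$ and all local information. The subclass with exactly $k$ local minimizers also has $p_\epsilon=1/k$.*

**Proof:** We give $k$ deterministic algorithms, using approximate values only, of which one always $0$-localizes. A uniform choice among them gives the lower bounds.

The search $S_T$ starts with $Q_T=D$. At step $t\ge T$ it samples a finite $4^{-t}$-net of $Q_t$, with error below $4^{-t}$. Let $m_t$ be the least reading. Let $Q_{t+1}$ consist of the points of $D$ at distance at most $2\cdot4^{-t}$ from a net point with reading at most $m_t+2^{-t}$. The search raises an alarm and stops if $Q_{t+1}\not\subseteq\operatorname{int}Q_t$, or if $t>T$ and $|m_t-m_{t-1}|>2^{-t}$. Interiors are relative to $D$.

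Let $K$ be the unknown Lipschitz constant, and choose $t_0$ with $(3K+2)2^{-t_0}\le1/4$. Write $c_t=\min_{Q_t}f$. For $t\ge t_0$ we have $|m_t-c_t|\le2^{-t}/4$ and
$$\{x\in Q_t:f(x)\le c_t+\tfrac34 2^{-t}\}\subseteq\operatorname{int}Q_{t+1},\qquad Q_{t+1}\subseteq\{x:f(x)\le c_t+\tfrac54 2^{-t}\}.\tag{5}$$
If $T\ge t_0$, induction gives $c_t=f^*$ and $\{f\le f^*+\frac32 2^{-t}\}\subseteq\operatorname{int}Q_t$. Hence $S_T$ never raises an alarm, and it localizes $f$.

Now consider any search which never raises an alarm. For large $t$, (5) shows that a minimizer of $f$ on $Q_t$ lies in $\operatorname{int}Q_{t+1}\subseteq Q_t$. So $c_t$ is eventually a constant $c$, which is a local minimum value of $f$. The sampled values tend to $c$, and the second alarm rule gives $|m_t-c|\le2^{-t}$ for all $t\ge T$.

We use $k$ agents as in Lemma 3.1. At stage $t$, a free agent brings $S_1,\dots,S_t$ up to step $t$. An assigned agent runs only its own search; at an alarm it becomes free and catches up. At the end of stage $t$, the search $S_t$ is assigned to the first free agent, if there is one, provided its $m_t$ is more than $2\cdot2^{-t}$ below that of every assigned search. Thus permanently assigned searches have different limits $c$.

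Suppose none of these limits is $f^*$. Then there are at most $k-1$ permanent assignments. No assignment is made from stage $t_0$ on, since it would be permanent with limit $f^*$. So eventually only the permanent assignments remain, and an agent is free. But then $S_t$ meets the condition for large $t$, a contradiction.

The bound $q_\epsilon\le1/k$ is the argument of [5], stopped after $k$ functions. Suppose an algorithm always succeeds with probability at least $p$, and let $\eta>0$. We find $f_j$ with at most $j$ local minimizers, and closed $M_j\ne D$, such that $P(X'_{f_j}\subseteq M_j)\ge j(p-\eta)$ for $j\le k$. Start with $f_1=(1+\epsilon)\|x\|$ and $M_1=X^*_{f_1,\epsilon}$.

Given $f_j$, take infinitely many disjoint closed balls in a compact set missing $M_j$. A run with $X'_{f_j}\subseteq M_j$ visits only finitely many of them. So for one ball $V$, the probability that $X'_{f_j}\subseteq M_j$ and $V$ is visited is below $\eta$. Let $f_{j+1}$ have a conical well inside $V$, with bottom below $f_j^*-\epsilon$, and let $M_{j+1}=M_j\cup V$. Runs avoiding $V$ are unchanged, while successful runs on $f_{j+1}$ have all their limit points in $V$. This completes the induction. So $kp\le1$, and $p_\epsilon\le q_\epsilon\le1/k$.

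For exactly $k$ local minimizers, fix $\epsilon>0$ and $\mu$. Let $f_0$ be the minimum of $k$ steep cones with apexes at non-atoms, one at height $0$ and the others at height $1+\epsilon$. Deepen the others in turn by conical wells. Lemma 4.1 gives $N_\epsilon\ge k$, and (4) applies. □

In the remaining examples $I_f=f$ and $\epsilon>0$. For upper bounds on the index we take $\mu$ of full support. By (4), $p_\epsilon=1/N_\epsilon$ throughout each stated range.

**Sufficiently rich classes: $N_\epsilon=\infty$.** In such a class any value can be given at any point, by a change confined to any neighbourhood of it [5]. Some member therefore has $X^*_{f_0,\epsilon}\ne D$, and Lemma 4.1 applies for every $m$ and $\mu$.

**A known modulus of continuity: $N_\epsilon=1$.** By equicontinuity there is $\delta$ such that $\rho(f,g)<\delta$ implies $\|f-g\|_\infty\le\epsilon/4$. By (1), cells of diameter at most $\epsilon/4$ then have no impostors.

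**Lipschitz functions with $f^*$ among $k$ given numbers: $N_\epsilon=k$.** The Lipschitz constant is unknown. Conical wells give $N_\epsilon\ge k$. For the converse, use cells of diameter below $\epsilon/2$, with a common optimal value and a common integer Lipschitz constant. By the Arzelà–Ascoli theorem, an impostor $g$ agrees on the interior of $A(C)$ with some $f$ in the closure of $C$. This interior contains $X_f^*$, so $g^*<f^*$. Induction on $k$ gives $N_\epsilon\le k$.

**All continuous functions with $f^*=0$: $N_\epsilon=\infty$.** Here no single function has an impostor when $\mu$ has full support, which shows why the index is defined through cells.

Fix any $\mu$. For positive continuous $\varphi$ and non-empty open $U$, let $\mathcal G(\varphi,U)$ be the members of the class equal to $\varphi$ outside $U$. This is a non-empty complete metric space. Choose a non-atom $z\in U$. In any countable cover, Baire's theorem gives a cell $C$ whose closure contains a relative neighbourhood of some $f$ with $f(z)>\epsilon$. Then $z\notin A(C)$.

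For small $\gamma>0$ let $\varphi'=\max\{f,\gamma\}$. Restoring the value $0$ by arbitrarily narrow wells, at a non-atom in $\{f<\gamma\}$, gives functions in that neighbourhood. So $\varphi'$ is a $\rho$-limit of members of $C$. For any $\delta$, a small enough ball $U'$ about $z$ now gives
$$\mathcal G(\varphi',U')\subseteq\mathcal G(\varphi,U)\cap\operatorname{Imp}(C,\delta).$$
By induction, all these classes have index greater than every integer.

**Depth at most $H$: $N_\epsilon=1$ for $\epsilon>H$, and $N_\epsilon=\infty$ for $\epsilon<H$.** Following Hajek [13], take the continuous $f$ such that, for each local minimizer $x$, the component of $\{f\le f(x)+H\}$ containing $x$ meets $X_f^*$. This includes all continuous functions with values in $[0,H]$, so Lemma 4.1 settles the case $\epsilon<H$.

For $\epsilon>H$, use cells of diameter at most $\gamma<(\epsilon-H)/4$. Let $f\in C$ and $U=\{f<f^*+\epsilon-2\gamma\}\subseteq A(C)$. An impostor $g$ is within $\gamma$ of $f$ on $\bar U$. Its minimum on $\bar U$ is then more than $H$ below its values on the boundary of $U$ in $D$. The depth condition puts a global minimizer of $g$ in $U$, a contradiction.

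So a positive bound on the depth gives $p_0=0$. This is consistent with Hajek's theorem on simulated annealing, which concerns convergence in probability on a finite set.

**A large basin of attraction: $N_\epsilon=\infty$.** Let $d=1$ and $0<\alpha<1$. Take the Lipschitz functions which are strictly increasing on $[z,1]$ for some global minimizer $z\le1-\alpha$. Descent from an interval of length at least $\alpha$ then leads to $z$. Apply Lemma 4.1 to a steep increasing linear function, with conical wells at $z_1<\dots<z_m<1-\alpha$.

## 5 Extensions

For many classes the test for sufficiency can be stated with single functions and actual wells. Suppose $I_f=f$. Say $f$ has a *$\delta$-well* if some $g\in\mathcal F$ satisfies $g=f$ on $X^*_{f,\epsilon}$, $g^*<f^*$ and $\rho(f,g)<\delta$. An *$(\epsilon,\mu)$-trap* is a non-empty compact $\mathcal P\subseteq\mathcal F$ in which, for every $\delta>0$, the functions with a $\delta$-well are dense.

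**Theorem 5.1** *Let $I_f=f$, and let $\mathcal F$ be a countable union of compact subsets of $C(D)$. Then $\mathcal F$ is insufficient if and only if, for some $\epsilon>0$, it contains an $(\epsilon,\mu)$-trap for every $\mu$ of full support.*

**Proof:** Averaging $\mu$ with another probability measure, and halving $\delta$, creates no new impostors. So $N_\epsilon$ may be computed with measures of full support. By Theorem 3.4(b), it is enough to prove two implications for such a measure.

First, an $(\epsilon,\mu)$-trap $\mathcal P$ forces $N_{\epsilon,\mu}\ge2$. By Baire's theorem, in any countable cover the closure of some cell $C$ contains a non-empty open part of $\mathcal P$. For each $\delta$, that part contains an $f$ with a $\delta$-well $g$. Since $A(C)\subseteq X^*_{f,\epsilon}$, we have $g\in\operatorname{Imp}(C,\delta)$.

Second, $N_{\epsilon',\mu}\ge2$ gives an $(\epsilon,\mu)$-trap for $0<\epsilon<\epsilon'$. Call a cell *safe* if, at tolerance $\epsilon'$, it has no impostors for some $\delta$. Some compact subset of $\mathcal F$ is not a countable union of safe cells. Remove from it all relatively open sets which are such unions. By the Lindelöf property, the remainder $\mathcal P$ is non-empty and compact, and no non-empty open part of it is safe.

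Given $\delta$, any non-empty open part of $\mathcal P$ contains the closure of another, $C$, of diameter below $\min\{\delta,\epsilon'-\epsilon\}/2$. Take $g\in\operatorname{Imp}(C,\delta/2)$. By compactness, $\rho_{A(C)}(f,g)=0$ for some $f\in\bar C$. By (1) and full support, $g=f$ on $X^*_{f,\epsilon}$. Since $g$ has no global minimizer there, $g^*<f^*$. Finally $\rho(f,g)<\delta$, so $f$ has a $\delta$-well. □

At $\epsilon=0$ the upper bound in (4) remains valid, but no formula with an integer index can hold for all classes.

**Theorem 5.2** *There is a class of Lipschitz functions on $[0,2]$ for which, with $I_f=f$, $\ p_0=2/3$.*

**Proof:** Let $\Lambda$ be the set of pairs $\ell=(\ell_1,\ell_2)$ of sequences of positive integers, at least one of which tends to infinity. Give it the product topology. Let $c(\ell)\in(0,1)$ have continued fraction terms $\ell_1(1),\ell_2(1),\ell_1(2),\dots$, and put $f_\ell(x)=\min\{x,1\}+c(\ell)$.

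Fix pairwise disjoint non-degenerate closed intervals $J(i,n,k)\subset(\frac1{k+1},\frac1k)$ and $V_m\subset(1,2)$. Write $J_i(n)=J(i,n,\ell_i(n))$. The class consists of the $f_\ell$ and their modifications. A modification adds symmetric tents of height $1$ on $J_1(n_1)$ and $J_2(n_2)$, and subtracts one of height $2$ on $V_m$, for arbitrary $n_1,n_2,m$.

Algorithm $B_0$ always samples $0$. For $i=1,2$, algorithm $B_i$ decodes $\ell$ from increasingly accurate readings at $0$, and samples the midpoint of each $J_i(n)$ once. If it meets a tent, it tries the midpoints of the $V_m$ in turn and stays at the well. On a modification, $B_1$ and $B_2$ succeed. On $f_\ell$, $B_0$ succeeds, and so does $B_i$ if $\ell_i\to\infty$. Hence $p_0\ge2/3$.

Suppose an algorithm always succeeds with probability at least $p>2/3$, and use the oracles of Lemma 3.2. Let $K(i,n,m)$ be the set of $\ell\in\Lambda$ for which the run on $f_\ell$ visits $J_i(n)\cup\bigcup_{r\ge m}V_r$ with probability at most $1/3$. By (3), this set is closed in $\Lambda$. Let $S_i=\bigcup_{n,m}K(i,n,m)$.

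The sets $S_1$ and $S_2$ are disjoint. For $\ell$ in both, the run on $f_\ell$ would avoid all three intervals of some modification with probability at least $1/3$. On that event the run on the modification is the same, and fails.

If $\ell_i$ does not tend to infinity, then $\ell\in S_i$. Indeed, $\ell_i(n)=k$ for some $k$ and infinitely many $n$, and a successful run on $f_\ell$ has only finitely many samples above $1/(k+1)$. Along these $n$, the probability of visiting $J_i(n)\cup\bigcup_{r\ge n}V_r$ has upper limit at most $1-p<1/3$.

List the closed sets making up $S_1$ as $K_1,K_2,\dots$. We build $\ell$ by finite extensions. At stage $j$, continue the first sequence by $1,2,3,\dots$ and the second by $j,j,j,\dots$. This pair lies in $S_2$, and so not in $K_j$. Keep a strictly longer initial segment of it which has no extension in $K_j$.

In the limit $\ell_2\to\infty$, while $\ell_1$ takes the value $1$ infinitely often. So $\ell\in S_1$, yet $\ell$ lies in no $K_j$, a contradiction. □

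## 6 Summary and Conclusions

For localization within a positive tolerance, with evaluations of finite precision, the value of global information is measured by one index. Outside countably many tolerances, the best probability of success is its reciprocal. When the index $N$ is finite, randomness is needed only to draw points from one fixed measure and to choose once among $N$ algorithms.

Some plausible descriptions of a "nice" function give little protection. Knowing that a Lipschitz function has exactly $k$ local minimizers is worth no more than knowing it has at most $k$. A basin of attraction covering most of an interval guarantees nothing. Knowing the optimal value is sufficient for Lipschitz functions, and guarantees nothing for functions which are merely continuous.

Our results concern information only. The general algorithms need not be computable, and we give no rates. We have not determined $p_0$ for every class, nor found an intrinsic formula for $q_\epsilon$. By Theorem 5.2, the answer for $p_0$ must take a different form.
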